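# Calibrated Posteriors for Linear Latent Variables with Correlated Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalised Fisher matrix of Heavens et al. (2014) comes from integrating out the true values $x$ of noisy quantities $X$ on which the data $Y$ depend. When there are as many latent values as data, the prior on $x$ does not wash out, and the usual choices can give biased posteriors or wrong error bars. We construct a prior without these faults. The mean of $Y$ is assumed affine in $x$ and smooth in a fixed number of parameters $\theta$. The errors are gaussian and need not be small. Their covariance is known and has bounded condition number, but is otherwise arbitrary. The prior is an explicit mixture of gaussians, generated by a random walk, and is independent of $\theta$.

We prove that the posterior for $\theta$ is asymptotically gaussian and that its credible intervals have asymptotically exact frequentist coverage. This holds uniformly over all fixed latent vectors that obey a size bound and a strong identifiability condition, with no parent population assumed. The inverse posterior covariance is the generalised Fisher matrix without its trace term, evaluated at the posterior mean of $x$. Asymptotically it is at least the information of the minimum-$\chi^2$ equations. The result is a limit theorem, and we give no fast algorithm for the posterior.

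## 1 Introduction

A Fisher matrix predicts two things at once: the width of the posterior, and the scatter of its peak about the truth. In regular problems with a fixed number of parameters, the two agree for any smooth prior. When each datum brings its own nuisance parameter, they need not (Neyman & Scott 1948).

Heavens et al. (2014; hereafter H14) treat data $(X,Y)$ scattered about true values $(x,\mu(x,\theta))$, where $x\in\mathbb R^M$ and $\mu\in\mathbb R^N$, with a full gaussian covariance $\mathsf C$. They linearise $\mu$ in $x$, with slope matrix $\mathsf T$, and integrate over $x$ with a flat prior. The result is
$$
L_{\rm flat}\propto(\det\mathsf R)^{-1/2}e^{-\chi^2/2},\qquad \chi^2=[Y-\mu(X,\theta)]^T\mathsf R^{-1}[Y-\mu(X,\theta)],
$$
$$
\mathsf R=\mathsf C_{YY}-\mathsf C_{XY}^T\mathsf T^T-\mathsf T\mathsf C_{XY}+\mathsf T\mathsf C_{XX}\mathsf T^T .
$$
Their Fisher matrix is the sum of a trace term, $\frac12{\rm Tr}(\mathsf R^{-1}\mathsf R_{,\alpha}\mathsf R^{-1}\mathsf R_{,\beta})$, and a mean term. Commas denote derivatives in $\theta$. We shall need the mean term with two latent arguments:
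$$
\mathsf F_{\alpha\beta}(x,x')=\mu_{,\alpha}(x,\theta)^T\mathsf R^{-1}\mu_{,\beta}(x',\theta),\qquad \mathsf F(x)\equiv\mathsf F(x,x).\tag{1}
$$

Even if $\mu$ is exactly affine in $x$, the flat prior causes trouble. At the true values $(\theta_0,x_0)$, the mean gradient of $\ln L_{\rm flat}$ is $-\frac12{\rm Tr}(\mathsf R^{-1}\mathsf R_{,\alpha})$, which can grow like $N$. Deleting the determinant removes this offset but leaves the wrong width. The mean curvature is then $\mathsf F(x_0)$, while the gradient has covariance $\mathsf F(x_0)+\mathsf B$, with $\mathsf B$ defined in equation (3).

H14 recall the warning of Gull (1989) that a fitted slope is biased unless the width of the prior is a free hyperparameter. They expect the issue to persist in their general setting. We ask whether *any* prior on $x$ gives the right centre and width in that setting, whatever the true $x_0$ may be.

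Gaussian populations with free hyperparameters were developed by March et al. (2011) and Bartlett & Desmond (2023). When every data pair has the same error covariance, rotational symmetry can make such a likelihood valid even if the population model is false (Chamberlain & Imbens 2004; Kolesár 2018). A general $\mathsf C$ has no such symmetry. Ried Guachalla et al. (2024) and Reeves et al. (2025) design priors to reduce related projection effects in cosmology.

Semiparametric Bernstein–von Mises theorems (Bickel & Kleijn 2012; Castillo & Rousseau 2015; Magra & van der Vaart 2026) concern nuisance parameters that can be learned consistently, as do the posterior corrections of Yiu et al. (2023). Here $x$ generally cannot be learned. Müller & Norets (2016) and Duanmu, Roy & Smith (2020) use fixed points to obtain joint priors with at least nominal coverage at one chosen level. Ritov et al. (2014) show how badly independent priors can fail in high dimensions. We know of no earlier prior giving a calibrated gaussian posterior for general $\mathsf C$ and arbitrary fixed latent values.

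Our construction lets the gaussian population itself perform a random walk, each step of which has a fixed prior cost. If the data were badly fitted in a way that matters for $\theta$, one more step would gain more in likelihood than it costs. The posterior must therefore already fit in all these ways.

Several ingredients are borrowed:

- Geometrically weighted sums of translates are a standard source of quasi-invariant measures.
- The improvement argument resembles multicalibration (Hébert-Johnson et al. 2018).
- Randomising a prior along least favourable directions appears in Ray & van der Vaart (2020).
- The limiting score is a conditional score in the sense of Stefanski & Carroll (1987); see also Bickel & Ritov (1987).
- We control the mixture with a code-length bound (Barron & Cover 1991) and with Stein's identity, as in Leung & Barron (2006).

Section 2 defines the prior and states the theorem, §3 gives two applications, and §4 concludes. The Appendices complete the proof. A reader who wants only the corrected Fisher matrix will find it in equation (6).

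## 2 Formalism of the Construction

### 2.1 General model with $X$–$Y$ covariance

Let $\theta\in\Theta=[-1,1]^p$, with $p$ fixed. The large parameter $n$ measures the information in the experiment. We assume the following, with constants $\Lambda\ge1$ and $\Lambda_j$ independent of $n$.

**(H1)** $\mathsf C$ is known, $\Lambda^{-1}\mathsf I\preceq\mathsf C\preceq\Lambda\mathsf I$, and $M+N\le\Lambda n$.

**(H2)** $\mu(x,\theta)=\mu_0(\theta)+\mathsf T(\theta)x$. For each $j\ge0$, the derivatives of order $j$ of $\mathsf T$ and of $\mu_0/\sqrt n$ have norm at most $\Lambda_j$.

**(H3)** The prior density of $\theta$ is $\Lambda$-Lipschitz and lies between $\Lambda^{-1}$ and $\Lambda$.

Matrix norms are operator norms unless marked otherwise. We call the true values $(\theta_0,x_0)$ *admissible* if $\theta_0$ is at least $1/\Lambda$ from the boundary of $\Theta$, if $|x_0|^2\le\Lambda n$, and if
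$$
|\mu(x_0,\theta)-\mu(x_0,\theta_0)|\ge\Lambda^{-1}\sqrt n\,|\theta-\theta_0|\qquad\text{for all }\theta\in\Theta .
$$
For $N$ pairs of order unity with errors of size $\sigma\le1$, one works in units of $\sigma$ and takes $n=N/\sigma^2$. Throughout, $n$ is large. Implied constants, and small constants $c>0$, depend only on $p$, $\Lambda$ and the $\Lambda_j$.

Whiten the data and the model:
$$
Z=\mathsf C^{-1/2}(X,Y)=z_0+\xi,\qquad z_\theta(x)=\mathsf C^{-1/2}(x,\mu(x,\theta))=z_\theta(0)+\mathsf Jx .
$$
Here $z_0=z_{\theta_0}(x_0)$ and $\xi$ is standard gaussian. For fixed $\theta$, the points $z_\theta(x)$ form an affine subspace, which we call the *sheet* at $\theta$. Put
$$
\mathsf A=\mathsf J^T\mathsf J,\qquad \mathsf J^+=\mathsf A^{-1}\mathsf J^T,\qquad \mathsf P=\mathsf J\mathsf J^+,\qquad \mathsf Q=\mathsf I-\mathsf P .
$$
The foot of a point $z$ on the sheet has coordinate $\hat x_\theta(z)=\mathsf J^+(z-z_\theta(0))$. The normal displacement of $z$ is $e_\theta(z)=\mathsf Q(z-z_\theta(0))$. For the data we write
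$$
\hat x=\hat x_\theta(Z),\qquad D=z_\theta(\hat x),\qquad S=e_\theta(Z)=Z-D .
$$
At each fixed $\theta$, $D$ and $S$ are independent.

Split the velocity of a model point into tangential and normal parts:
$$
z_{,\alpha}(x)=\mathsf JW_\alpha(\theta,x)+V_\alpha(\theta,x),\qquad W_\alpha=\mathsf J^+z_{,\alpha},\quad V_\alpha=\mathsf Qz_{,\alpha}.\tag{2}
$$
As a function of position on the sheet, $V_\alpha$ has linear part $\mathsf K_\alpha=\mathsf Q\mathsf J_{,\alpha}\mathsf J^+$. A subscript $h$ means contraction with $h\in\mathbb R^p$, as in $V_h=\sum_\alpha h_\alpha V_\alpha$.

The columns of $\mathsf C^{1/2}(-\mathsf T,\mathsf I)^T$ span the range of $\mathsf Q$ and have Gram matrix $\mathsf R$. It follows that $|S|^2=\chi^2$, that $V_\alpha(x)\cdot V_\beta(x')=\mathsf F_{\alpha\beta}(x,x')$, and that
$$
\mathsf B_{\alpha\beta}\equiv{\rm Tr}(\mathsf K_\alpha^T\mathsf K_\beta)={\rm Tr}(\mathsf T_{,\alpha}^T\mathsf R^{-1}\mathsf T_{,\beta}\mathsf A^{-1}).\tag{3}
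$$
By (H1) and (H2), the matrices $\mathsf J,\mathsf J^+,\mathsf R^{-1},\mathsf K_\alpha$ and their derivatives are $O(1)$. The vectors in (2) and their $\theta$-derivatives are $O(\sqrt n+|x|)$. Admissibility gives $\mathsf F(x_0)\succeq cn\mathsf I$ at $\theta_0$.

### 2.2 The prior

Set
$$
\gamma=n^{1/100},\qquad\kappa=\gamma^4,\qquad t=\gamma^{-10},\qquad\delta=n^{-1/2}.
$$
The analyst supplies two things before seeing the data:

- a starting gaussian law for $x$, with second moment at most $\Lambda n$;
- a list $\mathcal F$ of at most $e^\gamma$ affine *filters* $f:\mathbb R^M\to\mathbb R^M$, including the identity. Each has $|f(0)|\le\Lambda\sqrt n$ and linear part of norm at most $\Lambda$.

The identity alone is an acceptable list. Gaussian laws may be degenerate.

Take the tensor grid with $\lceil\gamma^{1/p}\rceil$ Chebyshev nodes on each axis of $\Theta$. Let $U_1,\dots,U_r$ be the fields $W_\alpha(\theta,\cdot)$ at these nodes, so $r=O(\gamma)$. Define the *jitter*
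$$
\Gamma_ux=x+\delta\sum_{i=1}^ru_iU_i(x),\qquad u\in n^{-3}\mathbb Z^r,\quad|u|_1\le7\gamma^5.\tag{4}
$$
Let $q(u)\propto e^{-|u|_1/\gamma}$ be a probability on this finite set of $u$.

Let the grid $\mathcal G$ consist of the nodes and the points of $n^{-3}\mathbb Z^p$ in $\Theta$. The *test fields* at $\theta\in\mathcal G$ are the affine maps
$$
\mathsf J^+\mathsf K_\alpha^TV_\beta(\theta,f(x)),\qquad \mathsf J^+\mathsf J_{,\alpha}W_\beta(\theta',x),\qquad \mathsf J^+z_{,\alpha\beta}(x),\tag{5}
$$
for all $\alpha,\beta$, all $f\in\mathcal F$ and all $\theta'\in\mathcal G$. For a test field $U$ with linear part $U'$, let $\mathsf G_U$ be the symmetric part of $\mathsf JU'\mathsf J^+$.

A *move* is one of the following operations on gaussian laws for $x$. Here $\zeta$ is fresh standard gaussian noise, $\theta,\theta'\in\mathcal G$, and unlabelled matrices are evaluated at $\theta$.

1. Apply a jitter, $x\mapsto\Gamma_ux$.
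2. Apply $x\mapsto x\pm tU(x)$, for a test field $U$.
3. Apply $x\mapsto x+\sqrt t\,\mathsf J^+\mathsf H^{1/2}\zeta$, where $\mathsf H=\|\mathsf G_U\|\mathsf P\pm\mathsf G_U$.
4. Keep the mean, and subtract $t$ from each eigenvalue of ${\rm Cov}(\mathsf Jx)$ that exceeds $t$.
5. Apply $x\mapsto\hat x_\theta(z_{\theta'}(x))+\sqrt\lambda\,\mathsf J^+\mathsf Q_{\theta'}\zeta$, where $\lambda\in[0,1]\cap n^{-1}\mathbb Z$.

Moves are counted by their labels. Their number $\mathcal N$ satisfies $\ln\mathcal N=O(\gamma\ln n)=o(\kappa)$.

**Definition.** Draw $k\ge0$ with probability $(1-e^{-\kappa})e^{-\kappa k}$. Apply $k$ independent, uniformly chosen moves to the starting law. Finally apply a jitter with $u$ drawn from $q$. The label $g$ records the moves and the final $u$. We also write $g$ for the resulting gaussian law, and $w_g$ for its probability. The prior on $x$ is
$$
\Pi=\sum_gw_g\,g .
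$$
It is proper, and it depends neither on the data nor on the value of $\theta$.

### 2.3 The main result

Let $m$ be the posterior mean of $x$ at fixed $\theta$. At $\theta=\theta_0$, define
$$
\hat{\mathsf F}_{\alpha\beta}=\mu_{,\alpha}(m)^T\mathsf R^{-1}\mu_{,\beta}(m),\qquad s_\alpha=\mu_{,\alpha}(m)^T\mathsf R^{-1}[Y-\mu(X)].\tag{6}
$$

**Theorem.** *Assume (H1)–(H3), give $x$ the prior $\Pi$ independently of $\theta$, and put $\epsilon=n^{-1/300}$. The following hold uniformly over admissible $(\theta_0,x_0)$, with all matrices evaluated at $\theta_0$.*

*(a) Given $\hat{\mathsf F}$, the vector $s$ is exactly $N(0,\hat{\mathsf F})$.*

*(b) The posterior satisfies*
$$
\mathbb E\,\big\|p(\theta|X,Y)-N(\theta_0+\hat{\mathsf F}^{-1}s,\ \hat{\mathsf F}^{-1})\big\|_{\rm TV}=O(\epsilon),
$$
*where the distance is counted as 1 if $\hat{\mathsf F}$ is singular.*

*(c) Write $\mathsf F_0=\mathsf F(x_0)$. With probability $1-O(1/n)$,*
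$$
\mathsf F_0(\mathsf F_0+\mathsf B)^{-1}\mathsf F_0-O(\epsilon n)\ \preceq\ \hat{\mathsf F}\ \preceq\ \mathsf F_0+O(\epsilon n),\tag{7}
$$
*and, for every $f\in\mathcal F$ such that $\mathsf F(f(\hat x))\succeq\epsilon n\mathsf I$,*
$$
\hat{\mathsf F}\ \succeq\ \mathsf F(x_0,f(\hat x))\,\mathsf F(f(\hat x))^{-1}\,\mathsf F(f(\hat x),x_0)-O(\epsilon n).\tag{8}
$$

Coverage follows at once. For $a\ne0$, the gaussian in (b) gives the event $a\cdot\theta\le a\cdot\theta_0$ a probability which, by (a), is uniformly distributed on $[0,1]$. Intervals between posterior quantiles of $a\cdot\theta$ therefore have asymptotically exact coverage at every level, uniformly over admissible truths.

To interpret (8), consider the estimating function $\mu_{,\alpha}(f(\hat x))^T\mathsf R^{-1}[Y-\mu(X)]$. Given $\hat x$, it has covariance $\mathsf F(f(\hat x))$. The derivative of its conditional mean with respect to the true parameter is $\mathsf F(f(\hat x),x_0)$. The product in (8) is thus its sandwich information.

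For the identity filter, the estimating function is the gradient of $-\chi^2/2$, and its information is the product on the left of (7) (cf. Newey & Windmeijer 2009). One posterior therefore matches all the listed filters at once.

In the small-error regime $M+N=o(n)$, both $\mathsf B$ and the trace term are $o(n)$. Then (7) recovers the forecast of H14 to leading order, with a correctly centred posterior however large $N$ is.

### 2.4 One more step cannot help

Put $\phi(v)=e^{-|v|^2/2}$. Up to a constant, the marginal likelihood is
$$
L(\theta)=\sum_gw_gL_g(\theta),\qquad L_g(\theta)=\int\phi(Z-z_\theta(x))\,g(dx).
$$
Angle brackets denote the posterior average over $(g,x)$ at fixed $\theta$. Inside them, $z=z_\theta(x)$.

Since $\phi(Z-z)=\phi(S)\phi(D-z)$, this posterior depends on the data only through $D$. At $\theta_0$ we have $s_\alpha=V_\alpha(m)\cdot S$ and $S=\mathsf Q\xi$. This proves part (a).

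The rest of the proof rests on the following property, which holds for all data.

**Lemma 1.** *For every $\theta$ and every move $\Psi$,*
$$
\langle L_{\Psi g}/L_g\rangle\le e^{3\kappa}.
$$
*Also, the posterior probability that the final jitter has $|u|_1>5\gamma^5$ is at most $e^{-\kappa}$.*

*Proof.* Given $g$, append $\Gamma_u$ and then $\Psi$ to its moves, and take zero final jitter. The new label has law $\Psi g$. Since $q(0)\ge1/\mathcal N$, its weight is at least
$$
e^{-2\kappa}\mathcal N^{-3}w_g/q(u)\ge e^{-3\kappa}w_g .
$$
Distinct labels give distinct new labels, so $\sum_gw_gL_{\Psi g}\le e^{3\kappa}L$.

Appending $\Gamma_u$ alone shows that a given $u$ has posterior probability at most $e^{3\kappa}q(u)\le e^{3\kappa-|u|_1/\gamma}$. Sum this over the at most $\mathcal N$ values with $|u|_1>5\gamma^5$. ∎

For moves that act directly on $x$, the average in Lemma 1 is the posterior mean of the factor by which the move multiplies $\phi(Z-z)$. Suppose a move adds to $z$ tangential noise of covariance $\lambda\mathsf H$. By a gaussian integral, the factor, averaged over that noise, is at least
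$$
\exp\Big\{\frac\lambda2\big[(D-z)^T\mathsf H(D-z)-{\rm Tr}\,\mathsf H\big]-\frac{\lambda^2}2\|\mathsf H\|^2|D-z|^2\Big\}.\tag{9}
$$

Appendix A proves part (c). Appendices B and C prove part (b).

## 3 Example Applications

### 3.1 A straight line with unequal errors

Take $y=\theta x$, with the $N$ pairs divided into $\ell$ equal groups. In group $j$, the errors are independent, with variance 1 in $X$ and $\rho_j$ in $Y$. The $\rho_j$ are fixed and distinct. The Theorem applies with $n=N$ whenever $|x_0|^2$ is comparable to $N$. A few free widths are not enough even here.

**Proposition 1.** *Give the latent values in group $j$ independent $N(0,v_j)$ priors. Let $v$ range over a fixed compact smooth submanifold $\mathcal V\subset(0,\infty)^\ell$, possibly with boundary, of dimension less than $\ell$. Let its hyperprior be fixed, of full support and independent of $\theta$, and assume (H3). Then, for suitable $\Lambda$, there are admissible truths for which the posterior probability of a fixed neighbourhood of $\theta_0$ tends to zero in probability.*

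*Proof.* Let $x_0$ have mean square $a_j$ in group $j$, and put $A_j=1+\theta^2/\rho_j$. Up to a term free of $(\theta,v)$, the log-likelihood divided by $N$ converges in probability, uniformly, to
$$
\Phi(\theta,v)=-\frac1{2\ell}\sum_j\left[\ln(1+v_jA_j)-v_j\frac{A_j+a_j(1+\theta\theta_0/\rho_j)^2}{1+v_jA_j}\right].
$$
At $\theta=\theta_0$,
$$
\frac{\partial\Phi}{\partial v_j}=\frac{A_j^2(a_j-v_j)}{2\ell(1+v_jA_j)^2},\qquad
\frac{\partial\Phi}{\partial\theta}=\sum_j\frac{2\theta_0v_j}{\rho_j+\theta_0^2}\,\frac{\partial\Phi}{\partial v_j}.
$$
Fix an interior point $v^*$ of $\mathcal V$. As $\theta_0$ varies in $(-1,1)$, the vectors with entries $\theta_0v_j^*/(\rho_j+\theta_0^2)$ span $\mathbb R^\ell$. Choose $\theta_0$ so that this vector is not tangent to $\mathcal V$ at $v^*$.

Now choose $a$ near $v^*$ so that $\nabla_v\Phi(\theta_0,v^*)$ is normal to $\mathcal V$ but not orthogonal to that vector. When $a=v^*$, the point $v^*$ is the unique, nondegenerate maximum of $\Phi(\theta_0,\cdot)$ on $\mathcal V$. It stays critical for our choice of $a$, so it stays the maximum if $a$ is close enough.

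But $\partial_\theta\Phi(\theta_0,v^*)\ne0$. The global maximum of $\Phi$ therefore exceeds its supremum over a small neighbourhood of $\theta_0$. Since the priors have full support, that neighbourhood has exponentially small posterior mass. ∎

In particular, two error ratios suffice to defeat a zero-mean gaussian prior with one free width.

### 3.2 A gaussian parent population

Appendix B of H14 considers latent values drawn from a gaussian. In that case the bound (8) reaches the efficiency limit for an unknown population.

**Proposition 2.** *In the setting of the Theorem, let $x_0$ be drawn from a gaussian with second moment $O(n)$ and covariance of norm $o(n)$. Suppose it is admissible with probability tending to one. Suppose also that its Wiener filter $f(\hat x)=\mathbb E[x_0|\hat x]$ at $\theta_0$ belongs to $\mathcal F$, and that $\mathsf F_{\rm pop}\equiv\mathbb E\,\mathsf F(f(\hat x))\succeq cn\mathsf I$. Then*
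$$
\hat{\mathsf F}\succeq\mathsf F_{\rm pop}-o_P(n).
$$
*Moreover, the population lies in a family of gaussian populations, indexed by $\theta$, for which the data are locally asymptotically normal with information $\mathsf F_{\rm pop}$.*

*Proof.* Both $\mathsf F(x_0,f(\hat x))$ and $\mathsf F(f(\hat x))$ have mean $\mathsf F_{\rm pop}$. Their entries have variance $o(n^2)$ by the gaussian Poincaré inequality. Now apply (8).

For the family, project $z_{\theta_0}(x_0)$ orthogonally onto the sheet at $\theta_0+\delta h$. For fixed $h$, this displaces it by $\delta V_h(x_0)+O(\delta^2(\sqrt n+|x_0|))$. The remainder changes the law of the data by $O(\delta)$ in $L^1$.

Without the remainder, the likelihood ratio is the average of $\exp(\delta S\cdot V_h(x_0)-\delta^2|V_h(x_0)|^2/2)$ over $x_0$ given $D$. By the one-component estimate (B4), it is within $O(\delta)$ in $L^1$ of
$$
\exp\big[\delta S\cdot V_h(f(\hat x))-\tfrac12\delta^2h^T\mathsf F(f(\hat x))h\big].
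$$
Since $S$ is independent of $\hat x$, this is local asymptotic normality. ∎

By the convolution theorem (Hájek 1970), no estimator that is regular in this family has smaller asymptotic covariance than $\mathsf F_{\rm pop}^{-1}$.

## 4 Conclusions

For models affine in the latent variables and satisfying (H1)–(H3), a single prior on $x$, independent of $\theta$, gives asymptotically correct error bars at every admissible truth. The inverse posterior covariance is equation (6): the mean term of H14, evaluated at the posterior mean of the latent variables. It can be forecast without data through the two-sided bound (7), which closes on the result of H14 when the errors are small.

The model class includes straight-line and multilinear fits. It also includes supernova fits with noisy colours and stretches, provided the redshifts and the error covariance, including intrinsic scatter, are known. It excludes latent variables that enter nonlinearly, such as photometric redshifts. The exponents were chosen to simplify the proof and give no useful bound at realistic sample sizes. Whether this posterior, or one with the same guarantees, can be computed efficiently remains open.

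## Appendix A: Proof that the information obeys (7) and (8)

We use the standard bound
$$
\ln\mathbb E\exp\{\lambda(\xi\cdot v+\xi^T\mathsf H\xi-{\rm Tr}\,\mathsf H)\}=O\big(\lambda^2(|v|^2+\|\mathsf H\|_F^2)\big),\qquad|\lambda|\,\|\mathsf H\|\le\tfrac14,\tag{A1}
$$
and the tail bounds it implies. The Frobenius norm satisfies $\|\mathsf H\|_F^2=O(n)$ whenever $\|\mathsf H\|=O(1)$. "With high probability" means with probability $1-O(1/n)$.

### A1 Size of posterior draws

The label with no moves and $u=0$ has weight at least $e^{-\kappa}$. Jensen's inequality therefore gives $-\ln L(\theta)=O(n+|\xi|^2)$ for all $\theta$. Also,
$$
-\ln L=\tfrac12\langle|Z-z|^2\rangle+{\rm KL},
$$
where KL is the divergence of the posterior of $(g,x)$ from its prior. The prior mean of $e^{\kappa k/2}$ is at most 2, so $\kappa\langle k\rangle/2\le{\rm KL}+\ln2$. Hence, for all data,
$$
\langle|z|^2\rangle=O(n+|\xi|^2),\qquad\langle k\rangle=O\big((n+|\xi|^2)/\kappa\big).\tag{A2}
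$$

The event $\mathcal D=\{|\xi|^2\le4\Lambda n\}$ has probability at least $1-e^{-cn}$. On it, $\min_\theta L\ge e^{-O(n)}$, while $\phi(Z-z)$ decays as a gaussian in $|x|$. So there is a constant $c_0$ such that, for all $\theta$,
$$
\int_{|x|>c_0\sqrt n/2}(1+|x|^4)\,\phi(Z-z_\theta(x))\,\Pi(dx)\le e^{-n}\min_{\theta'}L(\theta').\tag{A3}
$$
Call a draw *bounded* if $|x|\le c_0\sqrt n$. Statements made on $\mathcal D$ about the posterior at a fixed $\theta$ need only $|\mathsf P\xi|^2\le4\Lambda n$, since that posterior does not involve $\mathsf Q\xi$. We use this when conditioning on $D$.

On $\mathcal D$, differentiation under the integral shows that $\ln L$ and $m$ have $\theta$-derivatives $O(n)$ and $O(n^{3/2})$ respectively. Moving $\theta_0$ to the nearest grid point thus changes $s$ and the matrices in the Theorem by $O(1/n)$. It changes the law of the data by $O(n^{-5/2})$ in total variation.

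We use identifiability only through $\mathsf F_0\succeq cn\mathsf I$ and through separation at fixed distances from $\theta_0$. Both survive this change. **We may therefore assume $\theta_0\in\mathcal G$.**

**Lemma 2.** *On $\mathcal D$, for each $\theta\in\mathcal G$, the following holds with posterior probability at least $1-e^{-t^2n}$. The draw is bounded, and every test field at $\theta$ satisfies*
$$
(D-z)\cdot\mathsf JU(x)=O(tn).\tag{A4}
$$

*Proof.* Lemma 1, applied to move 2, gives
$$
\big\langle\exp\{\pm t(D-z)\cdot\mathsf JU-t^2|\mathsf JU|^2/2\}\big\rangle\le e^{3\kappa}.
$$
For bounded draws, $|\mathsf JU|^2=O(n)$. Apply Markov's inequality and sum over the fields, using $\kappa+\ln\mathcal N=o(t^2n)$. Unbounded draws are covered by (A3). ∎

By (A3), the bound (A4) also holds after posterior averaging.

### A2 The choice of component cannot fit the noise

Fix $\theta$. Given $g$, the posterior of $z$ is gaussian with mean
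$$
\bar z_g=z_\theta(m_g)=\bar z_g^{\,\circ}+\Omega_g\xi
$$
and covariance $\Omega_g$. Here $\bar z_g^{\,\circ}$ and $\Omega_g$ are nonrandom, and $0\preceq\Omega_g\preceq\mathsf P$. Put $\bar z=\langle\bar z_g\rangle=z_\theta(m)$. By (A2), $\langle|\bar z_g^{\,\circ}|^2\rangle=O(n+|\xi|^2)$.

**Lemma 3.** *Let $N_g=\xi\cdot v_g+\xi^T\mathsf H_g\xi-{\rm Tr}\,\mathsf H_g$, with nonrandom coefficients satisfying $\|\mathsf H_g\|=O(1)$ and $|v_g|=O(\sqrt n+|\bar z_g^{\,\circ}|)$. Then $\langle|N_g|\rangle=O(n/\gamma)$, both in expectation and with probability $1-O(e^{-\gamma})$.*

*Proof.* The weights $\nu_g=(2\mathcal N)^{-k-1}$ sum to at most one. By (A1), for a large enough constant $c'$, the variable
$$
\Xi=\sum_g\nu_g\exp\{|N_g|/\gamma-c'(|v_g|^2+n)/\gamma^2\}
$$
has mean at most 2. For every $g$,
$$
|N_g|\le c'(|v_g|^2+n)/\gamma+\gamma(k+1)\ln(2\mathcal N)+\gamma\ln\Xi .
$$
Average over the posterior and use (A2), noting that $\gamma\ln\mathcal N/\kappa=O(1/\gamma)$. This gives
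$$
\langle|N_g|\rangle\le O\big((n+|\xi|^2)/\gamma\big)+\gamma\ln\Xi .
$$
The two claims follow from Jensen's and Markov's inequalities. ∎

The Jacobian of $\bar z$ with respect to $Z$ is the posterior covariance of $z$. Both grow at most polynomially, by (A2). Gaussian integration by parts therefore gives
$$
\mathbb E\,\xi\cdot\bar z=\mathbb E\big\langle{\rm Tr}\,\Omega_g+|\bar z_g-\bar z|^2\big\rangle .
$$
Apply Lemma 3 to $N_g=\xi\cdot\bar z_g-{\rm Tr}\,\Omega_g$. We obtain
$$
\mathbb E\langle|\bar z_g-\bar z|^2\rangle=O(n/\gamma).\tag{A5}
$$
Thus the components favoured by the posterior have nearly the same posterior mean.

### A3 Orthogonality relations

Let $x^\circ=\hat x_\theta(z_0)$ and $z^\circ=z_\theta(x^\circ)$, so that $D=z^\circ+\mathsf P\xi$. At $\theta_0$ we have $x^\circ=x_0$.

**Lemma 4.** *With high probability, for all $\theta\in\mathcal G$ and $f\in\mathcal F$,*
$$
\mathsf F(x^\circ,m)=\langle\mathsf F(m_g)\rangle+O(n/\gamma),\tag{A6}
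$$
$$
\mathsf F(x^\circ,f(\hat x))=\mathsf F(m,f(\hat x))+O(n/\gamma).\tag{A7}
$$

*Proof.* Work on $\mathcal D$. Lemma 3 is used only polynomially many times, so its conclusions hold simultaneously with high probability.

*Step 1: proof of (A6).* Take the first field in (5), with $f$ the identity. Its test statistic, averaged within component $g$, is
$$
(z^\circ-\bar z_g)\cdot\mathsf K_\alpha^TV_\beta(m_g)+\big[\xi\cdot\mathsf K_\alpha^TV_\beta(m_g)-{\rm Tr}(\mathsf K_\alpha^T\mathsf K_\beta\Omega_g)\big].
$$
The first term is $\mathsf F_{\alpha\beta}(x^\circ,m_g)-\mathsf F_{\alpha\beta}(m_g)$. The bracket has the form $N_g$. Lemmas 2 and 3 now give (A6).

*Step 2: the residuals are not too small.* Diagonalise the covariance of $z$ under $g$ on the $M$-dimensional tangent space, with eigenvalues $\sigma_i$. Let $\eta_i$ be the coordinates of $D-\bar z_g$ in this basis. The posterior mean of $|D-z|^2$ within $g$ is
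$$
M+\sum_i\Delta_i,\qquad\Delta_i=\eta_i^2-(1+\sigma_i)^{-1}.
$$
Direction $i$ contributes $-\frac12\ln(1+\sigma_i)-\frac12(1+\sigma_i)\eta_i^2$ to $\ln L_g$. If $\sigma_i>t$, move 4 changes this by
$$
-\frac12\ln\Big(1-\frac t{1+\sigma_i}\Big)-\frac{t\eta_i^2}2\,\frac{1+\sigma_i}{1+\sigma_i-t}\ \ge\ -\frac t2\Delta_i-\frac{t^2}2\eta_i^2 .
$$
Lemma 1 and Jensen's inequality bound the posterior mean of the total change by $3\kappa$. Hence $\langle\sum_{\sigma_i>t}\Delta_i\rangle\ge-O(tn)$.

Let $\mathsf O_g$ project onto the remaining tangent directions. Their contribution to $\sum\eta_i^2$ is
$$
|\mathsf O_g(z^\circ-\bar z_g^{\,\circ})+\mathsf O_g(\mathsf P-\Omega_g)\xi|^2 .
$$
Expand, and drop the nonnegative term free of $\xi$. What remains is $\sum_{\sigma_i\le t}(1+\sigma_i)^{-2}$ plus a term of the form $N_g$. So $\sum_{\sigma_i\le t}\Delta_i\ge N_g-tM$. Together these bounds give
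$$
\langle|D-z|^2\rangle\ge M-O(n/\gamma).\tag{A8}
$$

*Step 3: the residuals have the right quadratic moments.* Apply Lemma 1, inequality (9) and Jensen's inequality to move 3. For $\mathsf H=\|\mathsf G_U\|\mathsf P\pm\mathsf G_U$, they give
$$
\langle(D-z)^T\mathsf H(D-z)\rangle\le{\rm Tr}\,\mathsf H+O(tn).
$$
Subtract $\|\mathsf G_U\|$ times (A8) and use both signs. This gives
$$
\langle(D-z)^T\mathsf G_U(D-z)\rangle={\rm Tr}\,\mathsf G_U+O(n/\gamma).\tag{A9}
$$

*Step 4: proof of (A7).* Since $U$ is affine,
$$
(D-z)\cdot\mathsf JU(\hat x)=(D-z)\cdot\mathsf JU(x)+(D-z)^T\mathsf G_U(D-z).
$$
By (A4) and (A9), $(D-\bar z)\cdot\mathsf JU(\hat x)={\rm Tr}\,\mathsf G_U+O(n/\gamma)$. On the other hand,
$$
(D-z^\circ)\cdot\mathsf JU(\hat x)=\xi\cdot\mathsf JU(x^\circ)+\xi^T\mathsf G_U\xi={\rm Tr}\,\mathsf G_U+O(n/\gamma).
$$
By (A1), this last estimate fails with probability $O(e^{-cn/\gamma^2})$, which permits a union over all fields. Subtracting gives $(z^\circ-\bar z)\cdot\mathsf JU(\hat x)=O(n/\gamma)$. For the first field in (5), this is (A7). ∎

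### A4 Consequences

The posterior average of the Gram matrix of the vectors $V_\alpha(x^\circ)-V_\alpha(m_g)$ is positive semidefinite. With (A6) and convexity, this gives
$$
\mathsf F(m)\preceq\langle\mathsf F(m_g)\rangle\preceq\mathsf F(x^\circ)+O(n/\gamma).\tag{A10}
$$
At $\theta_0$, this is the upper bound in (7).

The joint Gram matrix of the $V_\alpha(m)$ and the $V_\beta(f(\hat x))$ is also positive semidefinite. Whenever the inverse exists, its Schur complement gives
$$
\mathsf F(m)\succeq\mathsf F(m,f(\hat x))\,\mathsf F(f(\hat x))^{-1}\,\mathsf F(f(\hat x),m).
$$
Substituting (A7) yields (8), with error $O(n/(\gamma\epsilon))=O(\epsilon n)$.

Finally, $V_\alpha(\hat x)=V_\alpha(x^\circ)+\mathsf K_\alpha\xi$. By (A1), with high probability and at all grid points,
$$
\mathsf F(x^\circ,\hat x)=\mathsf F(x^\circ)+O(n/\gamma),\qquad\mathsf F(\hat x)=\mathsf F(x^\circ)+\mathsf B+O(n/\gamma).
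$$
The identity filter now gives the lower bound in (7). This proves (c).

We record one more consequence. The matrix $\mathsf F(x^\circ)$ at $\theta$ differs from $\mathsf F_0$ by $O(n|\theta-\theta_0|)$. The same argument therefore gives $\mathsf F(m)\succeq cn\mathsf I$ at all grid points in a small fixed neighbourhood of $\theta_0$. There, by (A6) and (A10),
$$
h^T\mathsf F(x^\circ,m)h\ge cn|h|^2 .\tag{A11}
$$

## Appendix B: Proof that the likelihood is locally gaussian

Put $h_*=\ln^2n$ and $\mathcal E(b)=\exp(S\cdot b-|b|^2/2)$. The final jitter allows us to cancel the tangential velocity in (2).

**Lemma 5.** *On $\mathcal D$, let $\theta\in\mathcal G$, $|h|\le h_*$ and $\theta+\delta h\in\Theta$. Then*
$$
\frac{L(\theta+\delta h)}{L(\theta)}=\big(1+O(\gamma^{-1/2})\big)\,\langle1_{\mathcal R}\,\mathcal E(b)\rangle+O(e^{-\sqrt n}).\tag{B1}
$$
*Here $\mathcal R$ is a set of bounded draws, depending on the data only through $D$, with posterior probability $1-O(e^{-\kappa})$. The vector $b$ is normal to the sheet and is a function of the draw, $\theta$ and $h$. On $\mathcal R$,*
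$$
|b-\delta V_h(x)|=O\big(\delta(1+|h|^2)\big).\tag{B2}
$$

*Proof.* Tensor Chebyshev interpolation has Lebesgue constant $O(\ln^pn)$. By (H2) and Jackson's theorem, its error for $W_\alpha$ is smaller than any power of $1/n$, relative to $\sqrt n+|x|$. Rounding the interpolation coefficients gives $v\in n^{-3}\mathbb Z^r$ such that
$$
|v|_1=O(h_*\ln^pn),\qquad\sum_iv_iU_i(x)=W_h(\theta,x)+O\big(n^{-2}(\sqrt n+|x|)\big).
$$

Write a draw as $x=\Gamma_ux'$, where $x'$ is its value before the final jitter. In the sum defining $L(\theta+\delta h)$, label the jitter by $u-v$. Retain only the terms with $|u|_1\le6\gamma^5$. Their jitters all lie in the support of $q$, and they include all jitters of size at most $5\gamma^5$. Lemma 1 therefore gives
$$
\frac{L(\theta+\delta h)}{L(\theta)}=(1+O(e^{-\kappa}))\Big\langle1_{\{|u|_1\le6\gamma^5\}}\frac{q(u-v)}{q(u)}\,e^{(Z-z)\cdot d-|d|^2/2}\Big\rangle,
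$$
where $d=z_{\theta+\delta h}(\Gamma_{u-v}x')-z_\theta(x)$. The ratio of the $q$'s is $1+O(\gamma^{-1/2})$.

Let $\mathcal R$ consist of the retained draws that satisfy Lemma 2. Unbounded draws have $|\Gamma_{u-v}x'|>c_0\sqrt n/2$, so they contribute $O(e^{-n})$ by (A3). For bounded draws the exponent is $O(h_*\sqrt n)$. Those failing (A4) have posterior probability at most $e^{-n^{4/5}}$, so they contribute $O(e^{-\sqrt n})$.

For a bounded draw, $x-x'=\delta\sum_iu_iU_i(x)+O(\delta\gamma^{10})$. Taylor expansion and (2) give
$$
d=\delta V_h(x)+\delta^2\Big[\mathsf P\mathsf J_{,h}\sum_iu_iU_i(x)-\mathsf J_{,h}W_h(x)+\tfrac12z_{,hh}(x)\Big]+O(\gamma^{11}/n).\tag{B3}
$$
The tangential part of the bracket is $\mathsf J$ times a combination of the second and third fields in (5). The coefficients have absolute sum $O(\gamma^5h_*)$. Thus on $\mathcal R$,
$$
(Z-z)\cdot\mathsf Pd=O(t\gamma^5h_*+\delta\gamma^{11})=O(\gamma^{-4}),\qquad|\mathsf Pd|^2=O(\gamma^{-4}).
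$$
Take $b=\mathsf Qd$. This gives (B1). The first term of the bracket in (B3) is tangential, so (B2) also follows. ∎

Now take $\theta=\theta_0$ and condition on $D$, with $|\mathsf P\xi|^2\le4\Lambda n$. The residual $S$ is standard gaussian on the normal space, and $\mathcal E(b)$ is the density of $N(b,\mathsf I)$ relative to its law. Hence
$$
\mathbb E_S\,\mathcal E(b)=1,\qquad\mathbb E_S|\mathcal E(b)-\mathcal E(b')|\le|b-b'| .
$$
We simplify (B1) by three replacements.

First, replace $1_{\mathcal R}\mathcal E(b)$ by $\mathcal E(\delta V_h(x))$. By (B2), the $L^1$ cost is $O(\delta h_*^2)$.

Second, average within component $g$. This gives the relative density of
$$
N\big(\delta V_h(m_g),\ \mathsf I+\delta^2\mathsf K_h\Omega_g\mathsf K_h^T\big).
$$
Pinsker's inequality and the gaussian divergence formula show that
$$
\mathbb E_S\big|\langle\mathcal E(\delta V_h(x))\,|\,g\rangle-\mathcal E(\delta V_h(m_g))\big|\le\delta^2\|\mathsf K_h\Omega_g\mathsf K_h^T\|_F=O(\delta|h|^2).\tag{B4}
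$$

Third, replace $m_g$ by $m$. The cost is $O(\delta|h|)\langle|\bar z_g-\bar z|\rangle$, whose expectation is $O(|h|\gamma^{-1/2})$ by (A5).

Since $\mathcal E(\delta V_h(m))=\exp(\delta h\cdot s-\delta^2h^T\hat{\mathsf F}h/2)$, we have proved
$$
\mathbb E\Big[1_{\mathcal D}\int_{|h|\le h_*}\Big|\frac{L(\theta_0+\delta h)}{L(\theta_0)}-e^{\delta h\cdot s-\delta^2h^T\hat{\mathsf F}h/2}\Big|\,dh\Big]=O(h_*^{p+2}\gamma^{-1/2})=O(\epsilon).\tag{B5}
$$

## Appendix C: Proof that the tails are negligible

### C1 Intermediate distances

Let $\rho_0$ be a small constant. Take $\theta\in\mathcal G$ with $\tau\equiv\sqrt n|\theta-\theta_0|$ between $h_*/2$ and $2\rho_0\sqrt n$. Let $h$ be the unit vector pointing from $\theta$ towards $\theta_0$.

Apply Jensen's inequality to the average in (B1), conditioned on $\mathcal R$. On $\mathcal D$ we have $|S|=O(\sqrt n)$, and conditioning on $\mathcal R$ changes $m$ by $O(\sqrt n\,e^{-\kappa/2})$. With (B2), this gives
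$$
\ln\langle1_{\mathcal R}\mathcal E(b)\rangle\ge\delta V_h(m)\cdot S-O(1).
$$

Here $S=e_\theta(z_0)+\mathsf Q\xi$. Given $D$, the noise term $\delta V_h(m)\cdot\mathsf Q\xi$ is centred gaussian with variance $O(1)$. With high probability it is at most $\ln n$ in size at all these grid points.

For the mean term, Taylor expansion and $|x^\circ-x_0|=O(\tau)$ give
$$
e_\theta(z_0)=\tau\delta V_h(x^\circ)+O(\rho_0\tau).
$$
By (A11), $\delta V_h(m)\cdot e_\theta(z_0)\ge c\tau$ if $\rho_0$ is small enough. Consequently,
$$
L(\theta)\le e^{-c\tau}L(\theta+\delta h).
$$
The Lipschitz bound on $\ln L$ extends this inequality off the grid.

Divide $h_*\le\tau\le\rho_0\sqrt n$ into shells of unit width in $\tau$. The integral of $L$ over each shell is at most $2^pe^{-ch_*}$ times its integral over the preceding shell. By (H3), the whole region has posterior probability $O(e^{-ch_*})$, with high probability.

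### C2 Large distances

In this subsection, $D,S,\mathsf P$ refer to $\theta_0$, and we work on $\mathcal D$. Take $\theta'\in\mathcal G$ with $|\theta'-\theta_0|\ge\rho_0/2$. Identifiability gives $|e_{\theta'}(z_0)|^2\ge c_1n$ for a constant $c_1>0$.

For $z=z_{\theta'}(x)$, put $b=e_{\theta_0}(z)$ and $z^\flat=z-b$. Then
$$
L(\theta')=\int\phi(Z-z^\flat)\,\mathcal E(b)\,\Pi(dx),\qquad\int\phi(Z-z^\flat)\,\Pi(dx)\le e^{3\kappa}L(\theta_0).\tag{C1}
$$
The inequality is Lemma 1 for move 5 with $\lambda=0$. We split the first integral at $|b|=\eta\sqrt n$, where $\eta$ is a small constant.

*Small $b$.* Here $\mathcal E(b)\le e^{O(\eta n)}$. Put $\mathsf H=\mathsf P\mathsf Q_{\theta'}\mathsf P$. By (A1), with high probability and for all the $\theta'$ considered,
$$
|e_{\theta'}(D)|^2\ge{\rm Tr}\,\mathsf H+c_1n/2 .
$$
Also $|e_{\theta'}(z^\flat)|\le|b|$, since $z$ lies on the sheet at $\theta'$. For small $\eta$ it follows that
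$$
(D-z^\flat)^T\mathsf H(D-z^\flat)=|e_{\theta'}(D)-e_{\theta'}(z^\flat)|^2\ge{\rm Tr}\,\mathsf H+c_1n/4 .
$$
Apply move 5 with $\lambda$ close to a small constant. By (9), its noise multiplies $\phi(Z-z^\flat)$ by at least $e^{c_2n}$, where $c_2>0$ does not depend on $\eta$. Lemma 1 then bounds this part of $L(\theta')$ by
$$
\exp\{O(\eta n)-c_2n+3\kappa\}\,L(\theta_0).
$$
Fix $\eta$ small enough that this is at most $e^{-cn}L(\theta_0)$.

*Large $b$.* Discard the labels whose length $k$ exceeds a sufficiently large multiple of $n/\kappa$. Their total prior weight, and hence their contribution, is at most $e^{-n}L(\theta_0)$. The remaining labels number $\exp O(n\ln\mathcal N/\kappa)=e^{o(n)}$.

Fix one such $g$ and condition on $D$. The measure $\phi(Z-z^\flat)g(dx)$ is its total mass $I_g$ times a gaussian law that does not depend on $S$. Under this law, $b\sim N(\bar b,\Sigma)$, say.

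Let $\mathsf O$ project onto the span of $\bar b$ and the eigenvectors of $\Sigma$ with eigenvalue above a small constant $\eta'$. Then $(\mathsf I-\mathsf O)b$ is centred, with covariance at most $\eta'\mathsf I$. Choose $\eta'$ so that $|(\mathsf I-\mathsf O)b|^2\le\eta^2n/4$, except with probability $e^{-n}$. Outside that exception, $|b|>\eta\sqrt n$ implies $|\mathsf Ob|^2\ge3\eta^2n/4$.

Consider the event
$$
\mathcal T=\{|\mathsf OS|^2\le{\rm Tr}\,\mathsf O+\eta^2n/4\}.
$$
By (A1), it fails with probability at most $e^{-cn}$. If $|\mathsf Ob|^2\ge3\eta^2n/4$, the same bound gives
$$
\mathbb E_S[1_{\mathcal T}\,\mathcal E(b)]=\Pr\{|\mathsf O(S+b)|^2\le{\rm Tr}\,\mathsf O+\eta^2n/4\}\le e^{-cn}.
$$
Integrate over $b$ and apply Markov's inequality. After decreasing $c$, the large-$b$ part of $L_g(\theta')$ is at most $e^{-cn}I_g$, except with probability $e^{-cn}$.

We may take a union over the $e^{o(n)}$ labels and over the grid. By (C1), $\sum_gw_gI_g\le e^{3\kappa}L(\theta_0)$. Combining the two parts and using the Lipschitz bound, we obtain, with high probability,
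$$
\sup_{|\theta'-\theta_0|\ge\rho_0}L(\theta')\le e^{-cn}L(\theta_0).
$$
The Lipschitz bound also gives $\int L\,d\theta\ge cn^{-p}L(\theta_0)$. This region therefore has exponentially small posterior probability.

### C3 Completion of the proof

With high probability, the posterior mass outside $|\theta-\theta_0|\le\delta h_*$ is $O(1/n)$, by §C1 and §C2. The same holds for the gaussian in part (b). Indeed, (7) gives $cn\mathsf I\preceq\hat{\mathsf F}\preceq O(n)\mathsf I$, and part (a) gives $\delta|s|\le\ln n$, both with high probability.

Inside this ball, the prior density of $\theta$ is constant to relative accuracy $O(\delta h_*)$. The gaussian factor in (B5) has integral at least $c$, as is seen by pairing $h$ with $-h$ for $|h|\le1$. Normalising the two functions in (B5) therefore increases their $L^1$ distance by at most a constant factor. This proves part (b) and completes the proof of the Theorem. ∎
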